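# A short proof of the null distributions of highly private independence tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differential privacy for contingency tables is commonly obtained by adding Gaussian noise to the cell counts. For noise whose variance is proportional to the sample size, Jung and Kwak (2024) showed that two $\chi^2$ statistics for testing independence converge to explicit weighted sums of $\chi^2_1$ variables. Their proof expands each statistic separately and imports the limit theorem for the residuals of the unperturbed table. We give a single short proof for both statistics that needs neither step. An exact identity writes the residuals as a convergent matrix times the centred table, and the limit then follows from the multinomial central limit theorem and Slutsky's lemma. We also justify the plug-in p values, treat tables released with a fixed total, and correct a misprint in one of the limiting covariance matrices.

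**KEYWORDS**
chi-squared statistic, contingency table, differential privacy, independence test

## 1 | INTRODUCTION

Statistical agencies publish much of their categorical data as contingency tables, and users of a table often begin by asking whether its two variables are independent. Since exact counts can disclose information about individuals, an agency may perturb them to satisfy differential privacy (DP) (Dwork et al., 2006; Dong et al., 2022). When the noise is as large as the sampling error, Pearson's statistic no longer has its usual limit, and the test needs a new null distribution.

Several authors have studied noise of this size. Wang et al. (2015) obtained the limit of an independence statistic whose expected counts add up to the perturbed total. Gaboardi et al. (2016) estimated the margins from an adjusted table and proposed a weighted $\chi^2$ approximation. Rogers and Kifer (2017) changed the statistic so as to retain a $\chi^2$ limit. Jung and Kwak (2024) considered two statistics whose expected counts add up to the public sample size $n$. Their main result, Theorem 3 of that paper, gives the limiting null distribution of each.

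In this paper, we prove that theorem, with the same hypotheses and conclusions, by a simpler argument. The original proof, which is the only one we know of, has three ingredients: a stochastic expansion for the first statistic, another for the second, and the asymptotic normality of the non-private residuals, quoted from the proof of Theorem 14.8-4 of Bishop et al. (2007). We replace the two expansions by one identity with a three-line proof, and the quoted result by a dimension count. No derivative is taken and no remainder is estimated.

The ideas we use have familiar sources. The identity is the tabular form of the textbook fact that
$$\sum_k(x_k-\bar x)(y_k-\bar y)=\sum_k(x_k-m)(y_k-\bar y)\quad\text{for every }m.$$
The product structure of the non-private limit is classical; it underlies the partition of $\chi^2$ (Lancaster, 1949) and correspondence analysis (Greenacre, 1984). Adjusting a noisy table to total $n$ before taking its margins appears in Gaboardi et al. (2016). Our contribution is to observe that both estimators of Jung and Kwak are the ordinary margins of such an adjusted table, so that the identity applies to both exactly.

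The rest of the paper is arranged as follows. Section 1.1 gives the model and the standard facts we use. Section 2 states the theorem, the identity and two consequences. Section 3 works out two examples, and Section 4 is a brief discussion. All proofs are in Appendix A.

### 1.1 | The Gaussian mechanism and related notions

Let $\mathcal S_d$ be the set of probability vectors in $\mathbb R^d$ with positive entries. For $\mathbf p\in\mathbb R^d$, let $D_{\mathbf p}$ be the diagonal matrix with diagonal $\mathbf p$, and define the centring matrix
$$C_{\mathbf p}=\mathbf I_d-\mathbf p\mathbf 1_d^\top .$$
It fixes every vector whose entries sum to zero, and $C_{\mathbf p}\mathbf p=\mathbf 0$ if $\mathbf 1_d^\top\mathbf p=1$. Square roots of vectors are taken entrywise, and $\lambda_i(\Sigma)$ is the $i$th largest eigenvalue of $\Sigma$. The operator vec stacks columns, so that $\mathrm{vec}(MXN^\top)=(N\otimes M)\,\mathrm{vec}(X)$. We fix $r,c\ge2$ and write $\mathbf I=\mathbf I_{rc}$ and $\mathbf 1=\mathbf 1_{rc}$.

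The released $r\times c$ table $\mathbb U$ is given by
$$\mathbf u=\mathrm{vec}(\mathbb U)=\mathbf x+\mathbf z,\qquad \mathbf x\sim M_{rc}(n,\boldsymbol\pi),\qquad \mathbf z\sim N(\mathbf 0,n\sigma^2\mathbf I),$$
where the multinomial vector $\mathbf x$ and the noise $\mathbf z$ are independent, and $n$ and $\sigma>0$ are public. This release satisfies $\mu$-Gaussian DP with $\mu=\sqrt2/(\sigma\sqrt n)$ (Dong et al., 2022). Write $D=D_{\boldsymbol\pi}$ and $S=D-\boldsymbol\pi\boldsymbol\pi^\top$.

The proof of the theorem uses three standard facts (see van der Vaart, 1998, Chapters 2 and 17).

- **Central limit theorem.** We have $n^{-1/2}(\mathbf x-n\boldsymbol\pi)\Rightarrow N(\mathbf 0,S)$. Adding the independent noise gives
$$\mathbf y_n:=n^{-1/2}(\mathbf u-n\boldsymbol\pi)\Rightarrow\mathbf y\sim N(\mathbf 0,S+\sigma^2\mathbf I).\tag{1}$$
- **Slutsky's lemma.** If $\mathbf y_n\Rightarrow\mathbf y$, $\theta_n$ tends in probability to a constant $\theta$, and $g$ is continuous at every point $(\cdot,\theta)$, then $g(\mathbf y_n,\theta_n)\Rightarrow g(\mathbf y,\theta)$.
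- **Diagonalization.** The squared norm of a $N(\mathbf 0,\Sigma)$ vector is distributed as $\sum_i\lambda_i(\Sigma)Z_i^2$. Here and below, the $Z_i$ are independent $N(0,1)$ variables.

## 2 | NULL DISTRIBUTIONS OF PRIVATE INDEPENDENCE TESTS

Throughout, we assume the null hypothesis
$$H_0:\ \boldsymbol\pi=\mathbf b\otimes\mathbf a=\mathrm{vec}(\mathbf a\mathbf b^\top)\quad\text{for some }\mathbf a\in\mathcal S_r,\ \mathbf b\in\mathcal S_c .$$
The margins $\mathbf a$ and $\mathbf b$ are denoted by $\boldsymbol\pi^{(1)}$ and $\boldsymbol\pi^{(2)}$ in Jung and Kwak (2024).

### 2.1 | The test statistics and their limits

Let $n^U=\mathbf 1^\top\mathbf u$ be the perturbed total and $z_{..}=n^U-n$ the total noise. The margins are estimated either by rescaling or by shifting:
$$\hat{\mathbf a}^U=\frac{\mathbb U\mathbf 1_c}{n^U},\qquad \hat{\mathbf b}^U=\frac{\mathbb U^\top\mathbf 1_r}{n^U},\tag{2}$$
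$$\hat{\mathbf a}^G=\frac{\mathbb U\mathbf 1_c}{n}-\frac{z_{..}}{nr}\mathbf 1_r,\qquad \hat{\mathbf b}^G=\frac{\mathbb U^\top\mathbf 1_r}{n}-\frac{z_{..}}{nc}\mathbf 1_c.\tag{3}$$
With $\hat{\boldsymbol\pi}=\hat{\mathbf b}\otimes\hat{\mathbf a}$, the statistic
$$\sum_{i,j}\frac{(u_{ij}-n\hat\pi_{ij})^2}{n\hat\pi_{ij}}\tag{4}$$
is called $\chi_n^2(\mathbb U)$ when (2) is used and $\chi_G^2(\mathbb U)$ when (3) is used. By (1), all the estimates are positive with probability tending to one. How the statistics and p values are defined otherwise has no effect on their limits.

The limiting covariance matrices have a sampling part and a noise part. The sampling part is
$$\Pi=\mathbf I-\sqrt{\boldsymbol\pi}\sqrt{\boldsymbol\pi}^\top-\mathbf A(\mathbf A^\top\mathbf A)^{-1}\mathbf A^\top,\tag{5}$$
where
$$\mathbf A=D^{-1/2}\nabla,\qquad \nabla=[\,\mathbf b\otimes B_r,\ B_c\otimes\mathbf a\,],\qquad B_d=\begin{pmatrix}\mathbf I_{d-1}\\-\mathbf 1_{d-1}^\top\end{pmatrix}.$$
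For the noise part, put $K=C_{\mathbf b}\otimes C_{\mathbf a}$ and
$$L_U=K+\boldsymbol\pi\mathbf 1^\top,\qquad L_G=K+\left(c^{-1}\mathbf 1_c\otimes\mathbf a+r^{-1}\mathbf b\otimes\mathbf 1_r-\boldsymbol\pi\right)\mathbf 1^\top.\tag{6}$$

> **Theorem 1** (Jung & Kwak, 2024, Theorem 3). Under $H_0$, as $n\to\infty$,
> $$\chi_n^2(\mathbb U)\Rightarrow\sum_{i=1}^{rc}\lambda_i(\Sigma_U)Z_i^2\qquad\text{and}\qquad\chi_G^2(\mathbb U)\Rightarrow\sum_{i=1}^{rc}\lambda_i(\Sigma_G)Z_i^2,$$
> where
> $$\Sigma_U=\Pi+\sigma^2D^{-1/2}L_UL_U^\top D^{-1/2},\qquad \Sigma_G=\Pi+\sigma^2D^{-1/2}L_GL_G^\top D^{-1/2}.$$

These are the matrices (9) and (10) of Jung and Kwak. In the notation of their appendix, $\mathbf A_1\otimes\mathbf A_2=K$ and $\mathbf A_3\otimes\mathbf A_4=\boldsymbol\pi\mathbf 1^\top$, so their (A11) and (A18) are $\sigma^2L_UL_U^\top$ and $\sigma^2L_GL_G^\top$.

One misprint should be noted. Their display (A20) has $\mathbf 1_r\otimes\mathbf b$, whereas the derivation leading to it has $\mathbf b\otimes\mathbf 1_r$, as in (6). Section 3.2 shows that the order in (6) is the one required.

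### 2.2 | An exact identity for the residuals

The residuals of a table are obtained by centring it on both sides at the estimated margins. The key point is that, on one side, the true margin may be used instead.

> **Lemma 1.** Let $\mathbb V$ be any real $r\times c$ matrix whose entries sum to $n$. Put $\mathbf v=\mathrm{vec}(\mathbb V)$, $\hat{\mathbf a}=\mathbb V\mathbf 1_c/n$ and $\hat{\mathbf b}=\mathbb V^\top\mathbf 1_r/n$. Then
> $$\mathbf v-n\,\hat{\mathbf b}\otimes\hat{\mathbf a}=(C_{\hat{\mathbf b}}\otimes C_{\mathbf a})(\mathbf v-n\boldsymbol\pi).\tag{7}$$

The released table does not have total $n$, so we remove the excess $z_{..}$ from its cells, either proportionally or equally:
$$\mathbf v=\mathbf u-z_{..}\mathbf w_n,\qquad \mathbf w_n=\begin{cases}\mathbf u/n^U&\text{in case }U,\\ \mathbf 1/(rc)&\text{in case }G.\end{cases}\tag{8}$$
Since $\mathbf 1^\top\mathbf w_n=1$, the adjusted table has total $n$. In case $U$ it equals $n\mathbf u/n^U$, so its marginal proportions are (2). In case $G$ each row loses $z_{..}/r$ and each column loses $z_{..}/c$, so its marginal proportions are (3). Thus Lemma 1 applies to both statistics.

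### 2.3 | Plug-in p values and tables with a fixed total

In practice, $\Sigma_U$ or $\Sigma_G$ is replaced by the matrix $\hat\Sigma$ computed from the estimated margins. Jung and Kwak support this substitution by simulation. It is justified by Theorem 1 and continuity. Let $F_\Sigma$ be the distribution function of $\sum_i\lambda_i(\Sigma)Z_i^2$.

> **Corollary 1.** Let $T_n$ be either statistic and $\hat\Sigma$ the corresponding plug-in matrix. Under $H_0$, the p value $1-F_{\hat\Sigma}(T_n)$ converges in distribution to the uniform law on $(0,1)$.

In their discussion, Jung and Kwak raise the problem of testing when the released table is required to have total $n$. For the independence test, Lemma 1 applies to such a table directly.

> **Corollary 2.** Assume $H_0$. Suppose that the released table $\mathbf v$ has total $n$ and that $n^{-1/2}(\mathbf v-n\boldsymbol\pi)\Rightarrow N(\mathbf 0,S+\Omega)$. Then the ordinary Pearson independence statistic of $\mathbf v$ converges in distribution to $\sum_{i=1}^{rc}\lambda_i(\Sigma_\Omega)Z_i^2$, where
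> $$\Sigma_\Omega=\Pi+\Pi D^{-1/2}\Omega D^{-1/2}\Pi .$$

For instance, the rank-deficient Gaussian mechanism of Kim et al. (2023), with noise scale $\sigma\sqrt n$, is covered by $\Omega=\sigma^2\{\mathbf I-\mathbf 1\mathbf 1^\top/(rc)\}$.

## 3 | EXAMPLES

### 3.1 | Uniform margins

Let $\mathbf a=\mathbf 1_r/r$ and $\mathbf b=\mathbf 1_c/c$. Then $D=\mathbf I/(rc)$, and $K=\Pi$ by Step 3 of Appendix A.0.2. Both $L_U$ and $L_G$ equal $\Pi+\mathbf 1\mathbf 1^\top/(rc)$, a sum of projections onto orthogonal subspaces. Both statistics therefore converge to
$$(1+rc\sigma^2)\,\chi^2_{(r-1)(c-1)}+rc\sigma^2\,\chi^2_1,$$
with independent summands. The first is an inflated version of the classical limit, and the second comes from the total noise.

### 3.2 | The order of the Kronecker factors

Let $r=c=2$, $\mathbf a=(1/2,1/2)^\top$ and $\mathbf b=(1/4,3/4)^\top$, so that $\boldsymbol\pi=(1,1,3,3)^\top/8$. Here $K\mathbf 1=\mathbf 0$, so any matrix $L=K+\mathbf h\mathbf 1^\top$ satisfies $LL^\top=KK^\top+4\mathbf h\mathbf h^\top$.

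The matrix $L_G$ in (6) has $\mathbf h=(2,2,2,2)^\top/8$ and $\mathbf h^\top D^{-1}\mathbf h=4/3$. With $\mathbf 1_r\otimes\mathbf b$ in place of $\mathbf b\otimes\mathbf 1_r$, one gets $\mathbf h=(2,4,0,2)^\top/8$ and $\mathbf h^\top D^{-1}\mathbf h=8/3$. The mean of $\sum_i\lambda_i(\Sigma)Z_i^2$ is the trace of $\Sigma$, so the two candidate limits have means that differ by $16\sigma^2/3$. The misprinted order thus gives a different, incorrect distribution.

## 4 | DISCUSSION

The two private independence statistics differ only in how the total noise is shared among the cells before the margins are computed. Once this is recognized, one identity gives both limits. The delta method would lead to the same matrices $L_U$ and $L_G$, but it requires differentiating two nonlinear maps and then finding the common factor $K$ in their Jacobians. Lemma 1 supplies that factor at the outset, exactly and for every $n$. The argument does not assume the non-private theorem: with $\sigma=0$, it proves the classical $\chi^2_{(r-1)(c-1)}$ limit.

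The other two limit theorems of Jung and Kwak follow from (1), which holds for every $\boldsymbol\pi\in\mathcal S_{rc}$ and equally for one-way tables. Their goodness-of-fit statistic is $\|D^{-1/2}\mathbf y_n\|^2$, so diagonalization applies at once. Their paired-sample statistic divides $n^{-1/2}(u_{12}-u_{21})$, whose null limit is $N(0,2\pi_{12}+2\sigma^2)$, by the square root of a consistent estimate of that variance.

As in the original theorem, we have kept the dimensions and the positive cell probabilities fixed. Since (7) is exact, it may also be useful for finite-sample bounds and for tables whose dimensions grow with $n$.

## APPENDIX A: PROOFS AND TECHNICAL DETAILS

### A.0.1 | Proof of Lemma 1

The matrix $\mathbb V-n\hat{\mathbf a}\hat{\mathbf b}^\top=\mathbb VC_{\hat{\mathbf b}}^\top$ has zero column sums, so left multiplication by $C_{\mathbf a}$ does not change it. Since $C_{\mathbf a}\mathbf a=\mathbf 0$,
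$$\mathbb V-n\hat{\mathbf a}\hat{\mathbf b}^\top=C_{\mathbf a}\mathbb VC_{\hat{\mathbf b}}^\top=C_{\mathbf a}(\mathbb V-n\mathbf a\mathbf b^\top)C_{\hat{\mathbf b}}^\top .$$
Applying vec gives (7). □

### A.0.2 | Proof of Theorem 1

We treat the cases $U$ and $G$ together. Since $C_{\mathbf a}\mathbf a=\mathbf 0$ and $C_{\mathbf b}\mathbf b=\mathbf 0$, we have $K\boldsymbol\pi=\mathbf 0$ and $K\nabla=0$.

*Step 1: the residuals.* Apply Lemma 1 to the table (8), and write $K_n=C_{\hat{\mathbf b}}\otimes C_{\mathbf a}$. Because $z_{..}=\mathbf 1^\top(\mathbf u-n\boldsymbol\pi)$,
$$\mathbf u-n\hat{\boldsymbol\pi}=K_n(\mathbf u-n\boldsymbol\pi-z_{..}\mathbf w_n)+z_{..}\mathbf w_n=L_n(\mathbf u-n\boldsymbol\pi),\tag{A1}$$
where $L_n=K_n+(\mathbf I-K_n)\mathbf w_n\mathbf 1^\top$.

*Step 2: the limit.* By (1), $\mathbf u/n\to\boldsymbol\pi$ in probability. Hence, in probability, $\hat{\mathbf a}\to\mathbf a$, $\hat{\mathbf b}\to\mathbf b$ and
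$$L_n\to L:=K+(\mathbf w-K\mathbf w)\mathbf 1^\top,$$
where $\mathbf w$ is the limit of $\mathbf w_n$.

- In case $U$, $\mathbf w=\boldsymbol\pi$ and $K\mathbf w=\mathbf 0$, so $L=L_U$.
- In case $G$, $\mathbf w=(\mathbf 1_c/c)\otimes(\mathbf 1_r/r)$ and $K\mathbf w=(\mathbf 1_c/c-\mathbf b)\otimes(\mathbf 1_r/r-\mathbf a)$, so $L=L_G$.

By (A1), (1) and Slutsky's lemma, the statistic (4) satisfies
$$(L_n\mathbf y_n)^\top D_{\hat{\boldsymbol\pi}}^{-1}(L_n\mathbf y_n)\Rightarrow\|D^{-1/2}L\mathbf y\|^2 .$$
From $\mathbf 1^\top S=\mathbf 0^\top$ and $K\boldsymbol\pi=\mathbf 0$ we get $LSL^\top=KSK^\top=KDK^\top$. The centred normal vector $D^{-1/2}L\mathbf y$ therefore has covariance matrix
$$PP^\top+\sigma^2D^{-1/2}LL^\top D^{-1/2},\qquad P:=D^{-1/2}KD^{1/2}.\tag{A2}$$
By diagonalization, it remains only to show that $PP^\top=\Pi$.

*Step 3: the sampling part.* Since $D=D_{\mathbf b}\otimes D_{\mathbf a}$,
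$$P=\big(\mathbf I_c-\sqrt{\mathbf b}\sqrt{\mathbf b}^\top\big)\otimes\big(\mathbf I_r-\sqrt{\mathbf a}\sqrt{\mathbf a}^\top\big).$$
This is an orthogonal projection of rank $(r-1)(c-1)$, so its kernel has dimension $r+c-1$. The kernel contains the unit vector $\sqrt{\boldsymbol\pi}$ and the $r+c-2$ columns of $\mathbf A$, because $K\boldsymbol\pi=\mathbf 0$ and $K\nabla=0$.

These columns are orthogonal to $\sqrt{\boldsymbol\pi}$, since $\sqrt{\boldsymbol\pi}^\top\mathbf A=\mathbf 1^\top\nabla=\mathbf 0^\top$. They are also linearly independent: for $\mathbf s\in\mathbb R^{r-1}$ and $\mathbf t\in\mathbb R^{c-1}$, the table
$$\nabla\begin{pmatrix}\mathbf s\\ \mathbf t\end{pmatrix}=\mathrm{vec}\{(B_r\mathbf s)\mathbf b^\top+\mathbf a(B_c\mathbf t)^\top\}$$
has row sums $B_r\mathbf s$ and column sums $B_c\mathbf t$, which determine $\mathbf s$ and $\mathbf t$.

By counting dimensions, the kernel of $P$ is the orthogonal sum of the line through $\sqrt{\boldsymbol\pi}$ and the column space of $\mathbf A$. Hence
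$$\mathbf I-P=\sqrt{\boldsymbol\pi}\sqrt{\boldsymbol\pi}^\top+\mathbf A(\mathbf A^\top\mathbf A)^{-1}\mathbf A^\top,$$
that is, $PP^\top=P=\Pi$. □

### A.0.3 | Proof of Corollary 1

Let $\Sigma$ be $\Sigma_U$ or $\Sigma_G$, as appropriate. It depends continuously on $(\mathbf a,\mathbf b)\in\mathcal S_r\times\mathcal S_c$, so $\hat\Sigma\to\Sigma$ in probability. Since $\Sigma-\Pi$ is positive semidefinite, $\lambda_1(\Sigma)\ge1$, and therefore $F_\Sigma$ is continuous.

If positive semidefinite matrices $\Sigma'$ tend to $\Sigma$, their eigenvalues converge, so $F_{\Sigma'}\to F_\Sigma$ weakly. Weak convergence to a continuous distribution function is uniform (van der Vaart, 1998, Lemma 2.11). It follows that $F_{\hat\Sigma}(T_n)-F_\Sigma(T_n)\to0$ in probability. By Theorem 1 and the continuity of $F_\Sigma$, the variable $F_\Sigma(T_n)$ converges in distribution to the uniform law, and the claim follows. □

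### A.0.4 | Proof of Corollary 2

Let $\mathbf y_n'=n^{-1/2}(\mathbf v-n\boldsymbol\pi)\Rightarrow\mathbf y'\sim N(\mathbf 0,S+\Omega)$. The marginal proportions of $\mathbf v$ converge in probability to $\mathbf a$ and $\mathbf b$. By Lemma 1 and Slutsky's lemma, Pearson's statistic satisfies
$$(K_n\mathbf y_n')^\top D_{\hat{\boldsymbol\pi}}^{-1}(K_n\mathbf y_n')\Rightarrow\|D^{-1/2}K\mathbf y'\|^2 .$$
Step 3 above gives $D^{-1/2}K=\Pi D^{-1/2}$ and $\Pi\sqrt{\boldsymbol\pi}=\mathbf 0$. The vector $D^{-1/2}K\mathbf y'$ thus has covariance matrix
$$\Pi\big(\mathbf I-\sqrt{\boldsymbol\pi}\sqrt{\boldsymbol\pi}^\top+D^{-1/2}\Omega D^{-1/2}\big)\Pi=\Sigma_\Omega,$$
and diagonalization completes the proof. □
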